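# Optimal Approximation of Matrices with Decay and Unknown Sparsity Pattern using Matrix-vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functions of sparse matrices often have only a few large entries per row, at positions that are not known in advance. Park and Nakatsukasa showed that an $n\times n$ matrix with this kind of decay can be approximated from $O(k\log(n/k))$ matrix-vector products, where $k$ counts the large entries in a row. Their 2-norm error bound carries a factor of order $n^{3/2}/\sqrt k$. We describe a non-adaptive randomized algorithm that uses $s$ products, for any $s$ above a constant multiple of $k$, and reduces the factor to $O(n^{1+O(k/s)})$. If the decay is summable and also holds along columns, the factor becomes $O(k\,n^{O(k/s)})$. Under the summability condition we prove matching lower bounds. These determine the best 2-norm error of non-adaptive methods and the best Frobenius-norm error of adaptive methods. For decay with the growth rate of a $D$-dimensional lattice, the optimal number of non-adaptive products for accuracy $2^{-L}$ is $\Theta(L^D+L^{D-1}\log n)$. The earlier bound calls for order $(L+\log n)^D\log n$.

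## 1. Introduction

Many matrices in scientific computing can be applied to a vector much more cheaply than they can be formed. A standard example is $B=f(A)$ with $A$ sparse and $f$ analytic. The entries of such a matrix typically decay exponentially with the distance in the graph of $A$ [4]. This paper asks how many products $x\mapsto Bx$ are needed to approximate $B$ when the positions of its large entries are unknown.

Let $B\in\mathbb R^{n\times n}$ satisfy

$$|B_{ij}|\le C_B\lambda^{d(i,j)},\qquad 0<\lambda<1, \tag{1}$$

for an unknown function $d(i,j)$ with values in $\{0,1,2,\dots\}\cup\{\infty\}$. Let $1\le k_0\le k_1\le\cdots$ be integers such that

$$|\{j: d(i,j)\le d\}|\le k_d\quad\text{for all } i,d. \tag{R}$$

The algorithm SpaMRAM of Park and Nakatsukasa applies compressed sensing to every row. Their main theorem [17, Theorem 1] gives, from $O(k_d\log(n/k_d))$ products,

$$\|\widehat B-B\|_2\le 9C_B\Big(n+\frac{n^{3/2}}{\sqrt{k_d}}\Big)\lambda^{d+1}. \tag{2}$$

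We improve (2) under these hypotheses alone. We obtain further improvements under two additional conditions. The first is the column version of (R):

$$|\{i: d(i,j)\le d\}|\le k_d\quad\text{for all } j,d. \tag{C}$$

It is automatic if $d(i,j)$ is symmetric. The second says that the entries decay faster than their number grows:

$$k_{d+r}\le\kappa\theta^r k_d\quad\text{for all } d,r\ge0,\qquad\text{where }\kappa,\theta\ge1,\ \ \theta\lambda<1. \tag{G}$$

Condition (G) holds for every $\lambda$ with the ball sizes of a lattice. For graphs of maximum degree $\Delta\ge2$, it holds with $k_d=\Delta^{d+1}$ whenever $\Delta\lambda<1$.

### 1.1 Existing methods

Most work on this problem assumes a known pattern. Frommer, Schimmel and Schweitzer [11] analyze probing by graph coloring. Amsel et al. [2] compute a near-best Frobenius-norm approximation with a prescribed pattern of $k$ entries per row from $O(k)$ products. Musco and Ramesh [16] replace $k$ by the degeneracy of the pattern, up to a logarithm, and Gallmeier and Otto [12] allow prescribed row subspaces. The general method of [1] covers unknown patterns, but its bound on the number of products is then at least of order $\sqrt{nk}$.

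For an unknown pattern, one can substitute a better vector recovery method into SpaMRAM. CountSketch, due to Charikar, Chen and Farach-Colton [6], gives entrywise error bounds from $O(k\log n)$ measurements. Given a suitable threshold, the argument of Bickel and Levina [5] converts these into 2-norm bounds. We therefore do not regard the case $s\asymp k\log n$ of our upper bounds as new in substance.

The closest result with fewer measurements is by Price and Woodruff [18]. They show that recovering one vector, with 2-norm error within a factor $F$ of the best $k$-term error, takes between $\Omega(k\log(n/k)/\log F)$ and $O(k\log^*k\,\log(n/k)/\log F)$ measurements. Our trade-off has the same shape. For a matrix, however, we need entrywise control of every row at once, since rowwise 2-norm bounds lose a factor $\sqrt n$. We also need lower bounds whose hard instances obey (1). Fletcher, Rangan and Goyal [10] observed that decaying magnitudes reduce the cost of support detection in a random signal model.

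For a single vector, adaptive measurements reduce $\log n$ to $\log\log n$ [15]. Park and Nakatsukasa point out that it is unclear how to obtain such a gain for all rows of a matrix simultaneously.

### 1.2 Contributions

The first contribution is an algorithm, ProMRAM, that uses at most $s$ non-adaptive products with $B$ and none with $B^T$. For any $s\ge168k_d$, Theorem 3 gives, with probability at least $1-1/n$,

$$\|\widehat B-B\|_2\lesssim n^{O(k_d/s)}\,C_B\lambda^{d+1}\times\begin{cases} n&\text{under (R)},\\ \sqrt{nk_d}&\text{under (R), (G)},\\ k_d&\text{under (R), (C), (G)}.\end{cases}$$

If $k_d\le n^{1-\gamma}$ for a fixed $\gamma>0$, the first case already gives an asymptotically smaller error than (2) from only $O(k_d)$ products. For any fixed integer $q$, a constant factor more products allows reconstruction in $O(k_dn^{1+1/q}\log^3n)$ operations. The corresponding cost in [17] is $O(n^2\log n)$.

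The second contribution is to show that these bounds are optimal, up to constant factors in the error and in $s$. For every sequence $k_d\ge d+1$ satisfying (G) and every $s\le\sqrt n/300$, no non-adaptive method improves on the last two cases once $d$ is optimized (Theorem 7). Under (R) and (G), and for $s\le n^{1/9}$, adaptive methods gain nothing in the Frobenius norm (Theorem 8). The factor $n$ in the first case is necessary even for adaptive methods (Proposition 9).

### 1.3 Notation

Logarithms have base 2, $n\ge2$ and $[n]=\{1,\dots,n\}$. The $i$th row of $B$ is $b_i^T$. For a vector $x$, we write $x_G$ for its restriction to a set $G$, and $\sigma_k(x)$ for its 2-norm after $k$ entries of largest modulus are removed. The all-ones vector is $\mathbf 1$. The transpose does not involve complex conjugation. A standard complex Gaussian $\omega$ is circularly symmetric with $\mathbb E|\omega|^2=1$.

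## 2. Approximation for matrices with unknown decay pattern

CountSketch assigns indices to random buckets so that most large entries are alone in their bucket. An entry is isolated with only constant probability, which is why order $\log n$ repetitions are used.

We instead let about $t$ large entries share a bucket and separate them with an annihilating polynomial, as in Prony's method. This amplifies the small entries by $2^{O(t)}$, but it fails with probability only $O(2^{-t})$. Hence $O(\log n/t)$ repetitions suffice. Under exponential decay, the amplification can be offset by increasing $d$ by $O(t)$.

Several of the devices below have precedents. Algebraic decoding inside buckets appears in [13], tree search for large entries in [7], and verification by complex phases in [3]. Shrinking an estimate so that it never exceeds the true value is an idea from [9].

### 2.1 Strategy for recovering the large entries

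The inputs are a sparsity parameter $k\ge1$, an integer $1\le q\le\lceil\log n\rceil$ and a budget $s\ge168qk$. The parameter $q$ serves only to reduce the running time. Set

$$t=10+\Big\lceil\frac{1344\,qk\log n}{s}\Big\rceil,\qquad p=\min\{k,t\},\qquad W=\Big\lceil\frac{6k}{t}\Big\rceil,\qquad K=16^t,$$

and let $T$ be the smallest odd integer with $T\ge16\log n/t$.

Let $\beta=\lceil n^{1/q}\rceil$. At level $\ell=0,\dots,q$, split $[n]$ into consecutive *blocks* of length $\beta^{q-\ell}$, the last one possibly shorter. These partitions are nested. Level $0$ has one block, and level $q$ consists of singletons.

**The sensing vectors.** At each level $\ell\ge1$ we perform $T$ independent *trials*. A trial draws the following independently:

- a uniform bucket $h(G)\in[W]$ for each block $G$;
- a uniform point $\zeta_G$ on the unit circle for each block $G$;
- a standard complex Gaussian $\omega_j$ for each $j\in[n]$.

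For $c\in[W]$ and $0\le m\le2p$, define $y^{(c,m)}\in\mathbb C^n$ as follows. For $j\in G$, its $j$th entry is $\omega_j\zeta_G^m$ if $h(G)=c$, and zero otherwise. Computing $By^{(c,m)}$ takes two real products. For each row $x=b_i$, it reveals

$$x^Ty^{(c,m)}=\sum_{G:\,h(G)=c}X_G\zeta_G^m,\qquad X_G:=\sum_{j\in G}\omega_jx_j.$$

**Estimating a block.** For a block $G$, put $z_m=\zeta_G^{-m}x^Ty^{(h(G),m)}$ and form the Hankel matrix $Z=(z_{m+m'})_{m,m'=0}^p$. Let $P=I-\mathbf 1\mathbf 1^T/(p+1)$. Let $u\in\mathbb C^{p+1}$ be the solution of least norm to

$$\min\|PZu\|_2\quad\text{subject to}\quad\mathbf 1^Tu=1,\quad\|u\|_2\le K, \tag{3}$$

and set $\widehat X_G=\mathbf 1^TZu/(p+1)$. The *score* of $G$ is the median of $|\widehat X_G|$ over the $T$ trials.

**Estimating an entry.** At level $q$, the number $v=\widehat X_{\{j\}}/\omega_j$ estimates $x_j$. Since $x_j$ is real, the imaginary part of $v$ is pure error, and it indicates the size of the error in the real part. We define

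$$\widetilde x_j=\text{the point nearest to }0\text{ in }\big[\operatorname{Re}v-2^t|\operatorname{Im}v|,\ \operatorname{Re}v+2^t|\operatorname{Im}v|\big]. \tag{4}$$

We call the resulting method ProMRAM (Prony-based Matrix Recovery Algorithm using Matvecs). It does not need $C_B$, $\lambda$ or a threshold.

> **Algorithm 1 (ProMRAM)**
>
> **Input:** the map $x\mapsto Bx$ and the parameters $k,q,s$.
>
> **Output:** $\widehat B$ with at most $2k$ nonzero entries per row.
>
> 1. Draw all trials and compute all products $By^{(c,m)}$.
> 2. For each row $i$:
>    - Start by retaining the single block of level $0$.
>    - For $\ell=1,\dots,q$, score the children of the retained blocks. Retain the $2k$ children with the largest scores, or all of them if there are fewer.
>    - For each singleton $\{j\}$ retained at level $q$, let $\widehat B_{ij}$ be the median of $\widetilde x_j$ over the $T$ trials. Set the rest of the row to zero.

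#### 2.1.1 Complexity of ProMRAM

We have $W(2p+1)\le(6k/t+1)\,3p\le21k$. The number of real products is therefore

$$2qTW(2p+1)\le42qk\Big(\frac{16\log n}{t}+2\Big)\le\frac s2+\frac s2=s.$$

After the linear constraint is eliminated, (3) is a least squares problem over a ball. It is solved by one SVD and a scalar equation [14, Ch. 6], which we count as $O(p^3)$ operations. Since $p\le t=O(\log n)$ and $Tt=O(\log n)$, one score costs $O(\log^3n)$. Each row needs at most $2k\beta q$ scores. Apart from the products, the total cost is $O(qk\,n^{1+1/q}\log^3n)$.

#### 2.1.2 Shortcomings

The constants are large and have not been optimized, so the results should be read asymptotically. The analysis assumes exact products and exact arithmetic. The guarantee holds with high probability for each fixed $B$, whereas a restricted isometry gives (2) for all $B$ at once.

### 2.2 Analysis of ProMRAM

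Fix a row $x$ and write $\nu=\sigma_k(x)/\sqrt k$. Fix a set of $k$ largest entries of $x$, or all entries if $k>n$. Call a block *heavy* if it meets this set, and *light* otherwise. Each level has at most $k$ heavy blocks, and its light blocks satisfy $\sum_G\|x_G\|_2^2\le k\nu^2$.

**Lemma 1.** *In any trial and for any block $G$, the error $e_G=\widehat X_G-X_G$ is independent of $(\omega_j)_{j\in G}$, and*

$$\mathbb P\big(|e_G|>2^{10t}\nu\big)\le3\cdot2^{-t}.$$

*Proof.* For $G'\ne G$, put $\xi_{G'}=\zeta_{G'}/\zeta_G$. These variables are independent and uniform on the unit circle. With $a(\xi)=(1,\xi,\dots,\xi^p)^T$, we have

$$Z=X_G\mathbf 1\mathbf 1^T+F,\qquad F=\sum_{G'\ne G,\ h(G')=h(G)}X_{G'}\,a(\xi_{G'})a(\xi_{G'})^T.$$

Since $PZ=PF$, the vector $u$ is a function of $F$. Since $\mathbf 1^Tu=1$, we also have $e_G=\mathbf 1^TFu/(p+1)$. The matrix $F$ does not involve $(\omega_j)_{j\in G}$, which proves the independence.

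We now exclude three events, each of probability at most $2^{-t}$.

The first is that more than $p$ heavy blocks occur in $F$. This is impossible if $p=k$. Otherwise $p=t$, and the probability is at most $\binom ktW^{-t}\le(e/6)^t\le2^{-t}$.

Suppose that at most $p$ heavy blocks occur. Let $u_*\in\mathbb C^{p+1}$ be the coefficient vector of the polynomial

$$\prod_{G'}\frac{z-\xi_{G'}}{1-\xi_{G'}},$$

where the product runs over these blocks. Then $\mathbf 1^Tu_*=1$, and $a(\xi_{G'})^Tu_*=0$ for each of them. Moreover, $\|u_*\|_2\le\|u_*\|_1\le\prod_{G'}2/|1-\xi_{G'}|$. For $\xi=e^{\mathrm i\varphi}$ with $|\varphi|\le\pi$, we have $|1-\xi|/2\ge|\varphi|/\pi$. Hence $\mathbb E(2/|1-\xi|)^{1/2}\le2$. Conditionally on the buckets, Markov's inequality bounds the probability of the second event, $\|u_*\|_2>K$, by $2^pK^{-1/2}\le2^{-t}$.

Let $F_0$ be the part of $F$ coming from light blocks. The $X_{G'}$ are independent and centered, so each entry of $F_0$ has second moment at most $k\nu^2/W\le t\nu^2/6$. Thus

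$$\mathbb E\|F_0\|_F^2\le(t+1)^2t\nu^2/6\le2^t\nu^2.$$

The third event, $\|F_0\|_F>2^t\nu$, therefore has probability at most $2^{-t}$.

Outside these events, $u_*$ is feasible in (3), and $\|Fu_*\|_2=\|F_0u_*\|_2\le2^tK\nu$. Multiply the identity $Fu=e_G\mathbf 1+PFu$ on the left by $u_*^T$. Since $F=F^T$, we get

$$e_G=(Fu_*)^Tu-u_*^TPFu.$$

Optimality of $u$ gives $\|PFu\|_2\le\|PFu_*\|_2\le\|Fu_*\|_2$. Therefore $|e_G|\le2K\|Fu_*\|_2\le2^{9t+1}\nu\le2^{10t}\nu$. ∎

The next result needs no decay assumption.

**Proposition 2.** *Let $B\in\mathbb R^{n\times n}$ be arbitrary and put $R=2^{13t}$. Then $R\le c_0n^{c_0qk/s}$ for an absolute constant $c_0$. With probability at least $1-1/n$, the output of ProMRAM satisfies*

$$|\widehat B_{ij}-B_{ij}|\le\min\Big\{|B_{ij}|,\ \frac{R\,\sigma_k(b_i)}{\sqrt k}\Big\}\quad\text{for all }i,j. \tag{5}$$

*Proof.* The bound on $R$ follows from the definition of $t$. Fix a row $x$. Call a trial *good* for a block $G$ if

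1. $|e_G|\le2^{10t}\nu$;
2. $2^{-t}\|x_G\|_2\le|X_G|\le2^t\|x_G\|_2$;
3. in the case that $G=\{j\}$ is at level $q$, both $|\omega_j|\ge2^{-t}$ and $|\operatorname{Re}(e_G/\omega_j)|\le2^t|\operatorname{Im}(e_G/\omega_j)|$.

The squared modulus of a standard complex Gaussian is exponential with mean 1. So condition 2 and the first part of condition 3 fail with total probability at most $3\cdot4^{-t}$. By the independence in Lemma 1, the argument of $e_G/\omega_j$ is uniform, given any $e_G\ne0$. The second part of condition 3 thus fails with probability at most $(2/\pi)\arctan2^{-t}\le2^{-t}$. Together with Lemma 1, a trial is bad with probability at most $2^{3-t}$.

The probability that most trials are bad for $G$ is at most

$$2^T2^{(3-t)T/2}=2^{-(t-5)T/2}\le2^{-tT/4}\le n^{-4}.$$

There are $n$ rows and at most $qn\le n^2$ blocks. With probability at least $1-1/n$, every row and block therefore has a majority of good trials. Assume this from now on.

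A median lies in every interval that contains a majority of the values. Hence

$$2^{-t}\|x_G\|_2-2^{10t}\nu\le\operatorname{score}(G)\le2^t\|x_G\|_2+2^{10t}\nu.$$

At each level, at most $2k$ blocks have $\|x_G\|_2>\nu$, namely at most $k$ heavy and $k$ light ones. All other blocks have score at most $2^{10t+1}\nu$. If $|x_j|>R\nu$, then every block containing $j$ has score greater than $(2^{12t}-2^{10t})\nu\ge2^{10t+1}\nu$. By induction on the level, all these blocks are retained. An index that is not retained therefore has $|x_j|\le R\nu$, and the estimate zero satisfies (5).

Now let $j$ be retained. In a good trial, $v=x_j+e_{\{j\}}/\omega_j$ with $|e_{\{j\}}/\omega_j|\le2^{11t}\nu$. By condition 3, the interval in (4) contains $x_j$. Its length is at most $2^{12t+1}\nu\le R\nu$. So $\widetilde x_j$ lies between $0$ and $x_j$, within distance $R\nu$ of $x_j$. The same holds for the median, which gives (5). ∎

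**Theorem 3 (Algorithm 1).** *Let $B$ satisfy (1) and (R). Fix $d\ge0$ and run ProMRAM with $k=k_d$ and $s\ge168qk_d$. Put $\eta=C_B\lambda^{d+1}$, and let $R\le c_0n^{c_0qk_d/s}$ be as in Proposition 2. With probability at least $1-1/n$, the following hold.*

*(a) We have* $\ \|\widehat B-B\|_2\le\|\widehat B-B\|_F\le\sqrt2\,R\,n\,\eta$.

*(b) If (G) holds, then, with $\Gamma=\kappa\theta/(1-\theta\lambda)$,*

$$\|\widehat B-B\|_2\le\|\widehat B-B\|_F\le R\sqrt{2\Gamma nk_d}\;\eta.$$

*(c) If (G) and (C) hold, then*

$$\|\widehat B-B\|_2\le2\Gamma R\,k_d\,\eta.$$

*Proof.* Assume (5) and let $E=\widehat B-B$. Let $r_i$ be the 2-norm of the entries of row $i$ with $d(i,j)>d$. By (R), $\sigma_{k_d}(b_i)\le r_i$. We use the second bound in (5) where $d(i,j)\le d$, and the first elsewhere. This gives

$$\|E(i,:)\|_2^2\le R^2r_i^2+r_i^2\le2R^2r_i^2. \tag{6}$$

Since $r_i^2\le n\eta^2$, summing (6) over $i$ proves (a).

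Under (G),

$$\sum_{j:\,d(i,j)>d}|B_{ij}|\le C_B\sum_{r\ge1}k_{d+r}\lambda^{d+r}\le\Gamma k_d\eta. \tag{7}$$

Each entry in this sum is at most $\eta$, so $r_i^2\le\Gamma k_d\eta^2$. Now (6) proves (b).

The same estimate and (5) give $|E_{ij}|\le R\sqrt\Gamma\,\eta$ for all $i,j$. Use this where $d(i,j)\le d$, and use $|E_{ij}|\le|B_{ij}|$ and (7) elsewhere. Then

$$\|E\|_\infty\le(R\sqrt\Gamma+\Gamma)k_d\eta\le2\Gamma Rk_d\eta.$$

Under (C), the same count applies to columns and bounds $\|E\|_1$. The inequality $\|E\|_2^2\le\|E\|_1\|E\|_\infty$ proves (c). ∎

**Remark 4.**

1. Take $q=1$. For every fixed $\gamma>0$, part (a) gives error $O(n^{1+\gamma})\eta$ from $O(k_d)$ products. With $s\asymp k_d\log n$ we have $R=O(1)$, and the bound in (c) does not depend on $n$.
2. To obtain at most $k_d$ nonzeros per row, as in SpaMRAM, keep the $k_d$ largest entries of each row. The proof of Proposition 2 shows that $|\widehat B_{ij}|\le|B_{ij}|$, so each discarded entry has modulus at most $\eta$. Theorem 3 then holds with $R+1$ in place of $R$.

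## 3. Lower bounds for matrices with unknown decay pattern

In this section we normalize $C_B=1$ and fix a sequence $k_d\ge d+1$ satisfying (G). Let $\mathcal R$ be the class of matrices for which some function $d(i,j)$ satisfies (1) and (R). Let $\mathcal S$ be the class for which some function satisfies (1), (R) and (C). Put

$$\phi(k)=\sqrt{nk}\ \text{ for }\mathcal R,\qquad\phi(k)=k\ \text{ for }\mathcal S,$$

and define the nonincreasing function

$$\Psi(s)=\min\Big\{\phi(1),\ \min_{d:\,k_d\le s}n^{k_d/s}\,\phi(k_d)\,\lambda^d\Big\}. \tag{8}$$

An empty minimum is $+\infty$. The first term corresponds to returning the zero matrix, and the second to Theorem 3. We will show that $\Psi$ is the optimal error.

A *method* accesses $B$ through at most $s$ products $x\mapsto Bx$. It may be randomized, may know $\lambda$ and $(k_d)$, and may perform any measurable computation. It *achieves error $\varepsilon$* on a class if, for each matrix in the class, its error is at most $\varepsilon$ with probability at least $2/3$. The letter $C$ denotes constants depending only on $\lambda,\kappa,\theta,k_0$.

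### 3.1 Strategy for constructing hard matrices

We superpose sparse vectors at geometrically decreasing scales, following Do Ba, Indyk, Price and Woodruff [8]. A decoder that finds the top layer can subtract it and continue, so the measurements must carry information about every layer. To stay inside an arbitrary decay class, we use only $O(s)$ nonzero entries. We limit the information by perturbing these entries and working in a basis of maximal volume.

Let $N\ge2^{32}$ and $1\le s\le\sqrt N/300$. Define

$$\bar s=150s,\qquad w=\Big\lceil\frac{\bar s}{\log N}\Big\rceil,\qquad M=\Big\lceil\frac{\bar s}{w}\Big\rceil,\qquad m=wM,\qquad\rho=N^{-w/\bar s}.$$

Then $\bar s\le m\le2\bar s\le\sqrt N$, $\rho\le1/2$ and $\rho^M\ge N^{-2}$.

Call $x\in\mathbb R^N$ a *staircase* if there are disjoint sets $U_0,\dots,U_{M-1}$, each of size $w$, such that $|x_j|\le\rho^l$ on $U_l$ and $x$ vanishes elsewhere.

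**Lemma 5.** *There is a distribution $\mu$ on staircases such that, for every $Y\in\mathbb R^{N\times s}$ and every decoder $\mathcal D$,*

$$\mathbb P_{x\sim\mu}\big(\|\mathcal D(Y^Tx)-x\|_2\le\sqrt w/4\big)<1/2.$$

*Proof.* Choose $m$ disjoint *cells* in $[N]$, each of size $N_1=\lfloor N/m\rfloor$. Note that $\log N_1\ge\max\{16,(\log N)/3\}$. Index the cells by $(l,r)$ with $0\le l<M$ and $r\in[w]$. Independently, draw $J_{l,r}$ uniformly from cell $(l,r)$ and $\xi_{l,r}$ uniformly from $[0,\delta]$, where $\delta=\rho^{2M}\ge N^{-4}$. With $\mathbf e_j$ the coordinate vectors, set

$$z=\sum_{l,r}(\rho^l-\xi_{l,r})\,\mathbf e_{J_{l,r}},\qquad x^{(l)}=\rho^{-l}\Big(z-\sum_{l'<l}\sum_r\rho^{l'}\mathbf e_{J_{l',r}}\Big).$$

In $x^{(l)}$, the entries from a layer $l'\ge l$ lie in $[0,\rho^{l'-l}]$, and those from layer $l$ are at least $1/2$. The entries from earlier layers have modulus at most $\rho^M$. So $x^{(l)}$ is a staircase. Let $\mu$ be its law when $l$ is uniform.

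Let $p_l$ be the success probability of $\mathcal D$ on $x^{(l)}$, and suppose that the $p_l$ have average at least $1/2$. Put $y=Y^Tz$, $J_l=(J_{l,r})_r$ and $J=(J_l)_l$. We estimate the mutual information $I(J;y)$ in two ways.

*Lower estimate.* From $y$ and $J_0,\dots,J_{l-1}$ we can compute $Y^Tx^{(l)}$. Apply $\mathcal D$, and guess $J_{l,r}$ to be the position of the largest output entry in its cell. A wrong guess forces a squared error of at least $1/8$ in that cell. On success, at most $w/2$ guesses are therefore wrong. We can describe $J_l$ by the success indicator, the set of wrong guesses and their corrections. Thus

$$H(J_l\mid y,J_0,\dots,J_{l-1})\le1+w+(1-p_l/2)\,w\log N_1.$$

The chain rule gives

$$I(J;y)\ge m\Big(\frac{\log N_1}{4}-2\Big)\ge\frac{m\log N_1}{8}\ge\frac{150}{24}\,s\log N>6s\log N. \tag{9}$$

*Upper estimate.* Among the $m$ rows of $Y$ indexed by $J$, choose a basis of their span with maximal volume, breaking ties by a fixed rule. Let $V\subset[N]$ be its index set. Then $V$ is a function of $J$, $|V|\le s$ and $H(V)\le s\log(N+1)$.

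By Cramer's rule and maximality, each of the $m$ rows has coordinates in $[-1,1]$ in this basis. The coordinate vector $c$ of $y$ therefore satisfies $\|c\|_\infty\le\|z\|_1\le m$. Its differential entropy obeys $h(c\mid V)\le\mathbb E|V|\log(2m)$.

Given $J$ and the perturbations $\xi_{l,r}$ at positions outside $V$, the vector $c$ is uniform on a cube of side $\delta$. Hence $h(c\mid J)\ge\mathbb E|V|\log\delta$. Since $V$ and $c$ determine $y$,

$$I(J;y)\le H(V)+I(J;c\mid V)\le s\log\frac{2m(N+1)}{\delta}\le6s\log N.$$

This contradicts (9). ∎

We next scale the staircases to fit the decay bound. For $0\le l<M$, let $d_l$ be the least $d$ with $k_d\ge(l+1)w$, and put

$$\tau=\min_{0\le l<M}\rho^{-l}\lambda^{d_l}\le1.$$

If $x$ is a staircase, the row $\tau x^T$ satisfies (1) and (R): assign distance $d_l$ to $U_l$ and distance $\infty$ elsewhere.

**Lemma 6.** *Suppose that $N\ge n^{1/5}$, and put $\kappa'=\max\{k_0,\kappa\theta\}$. For either class,*

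$$\tau\,\phi(w)\ge\frac{\Psi(3000\kappa's)}{2\kappa'}.$$

*Proof.* Let $l$ attain the minimum defining $\tau$. Put $d=d_l$ and $s_1=3000\kappa's=20\kappa'\bar s$. If $l=0$ and $w=1$, then $\tau=1$, and the claim follows from $\Psi\le\phi(1)$. Assume that this is not the case.

Minimality of $d_l$ and (G) give $k_d\le\kappa'(l+1)w\le s_1$. It follows that

$$n^{k_d/s_1}\le N^{5k_d/s_1}\le\rho^{-(l+1)/4},\qquad\phi(k_d)\le\kappa'(l+1)\phi(w).$$

We claim that $(l+1)\rho^{-(l+1)/4}\le2\rho^{-l}$. If $l=0$, then $w\ge2$, so $w\le2\bar s/\log N$ and $\rho\ge1/4$, which suffices. If $l\ge1$, the claim follows from $(l+1)/4\le l/2$ and $l+1\le2\cdot2^{l/2}\le2\rho^{-l/2}$.

Inserting this $d$ in (8) gives $\Psi(s_1)\le2\kappa'\phi(w)\rho^{-l}\lambda^d=2\kappa'\tau\phi(w)$. ∎

### 3.2 Analysis of non-adaptive methods

**Theorem 7.** *For either class $\mathcal R$ or $\mathcal S$, let $\mathcal E(s)$ be the infimum of the 2-norm errors achieved by non-adaptive methods with $s$ products. There is a constant $C$ such that, for $n\ge C$ and $1\le s\le\sqrt n/300$,*

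$$C^{-1}\Psi(Cs)\le\mathcal E(s)\le C\,\Psi(s/C).$$

*Proof.* By (G), the absolute row sums of $B$ are at most $\kappa k_0/(1-\theta\lambda)$. In $\mathcal S$, so are the column sums. The zero matrix thus has error at most $C\phi(1)$. For every $d$ with $k_d\le s/C$, Theorem 3 with $q=1$ gives error at most $Cn^{Ck_d/s}\phi(k_d)\lambda^d$. This proves the upper bound. For $\mathcal R$, both estimates also hold in the Frobenius norm.

For the lower bound, take $N=n$ and $x\sim\mu$. Let the first $r$ rows of $B$ equal $\tau x^T$, and let the others vanish. Choose $r=n$ for $\mathcal R$ and $r=w$ for $\mathcal S$, so that $\sqrt{rw}=\phi(w)$. In the second case (C) holds because $w\le k_{d_l}$ for every $l$. So $B$ lies in the required class.

The products $BY$ are determined by $Y^Tx$. Let $\widehat x$ be the average of the first $r$ rows of $\widehat B$, divided by $\tau$. Then

$$\|\widehat x-x\|_2\le\frac{\|\widehat B-B\|_2}{\tau\sqrt r}.$$

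Suppose that a method achieved error $\tau\phi(w)/4$. Some fixed choice of its randomness would then give a matrix $Y$ and a decoder contradicting Lemma 5. Hence $\mathcal E(s)\ge\tau\phi(w)/4$, and Lemma 6 completes the proof. ∎

### 3.3 Extensions to adaptive methods

An adaptive method could concentrate its effort on the single vector $x$ in the last proof. To prevent this, we take many independent rows supported on few columns. The sensing vectors then have too few degrees of freedom to be tailored to most of the rows.

**Theorem 8.** *Let $\mathcal E_F(s)$ be the infimum of the Frobenius-norm errors achieved on $\mathcal R$ by methods with $s$ products, adaptive or not. There is a constant $C$ such that, for $n\ge C$ and $1\le s\le n^{1/9}$,*

$$C^{-1}\Psi(Cs)\le\mathcal E_F(s)\le C\,\Psi(s/C).$$

*Proof.* The upper bound was shown in the proof of Theorem 7. For the lower bound, take $N=\lfloor n^{1/4}\rfloor$. Lemmas 5 and 6 apply when $n$ is large. By Lemma 6, it suffices to show that no method achieves error $\tau\sqrt{nw}/60$.

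*The distribution.* Put $\gamma=\lambda^NN^{-3}$. For $i\in[n]$, independently draw $x_i\sim\mu$ and a standard Gaussian $g_i\in\mathbb R^N$, and let $a_i=x_i+\gamma g_i$. Let row $i$ of $B$ be $\tau a_i^T/2$, padded with zeros.

Let $\Omega$ be the event that $\|g_i\|_2\le N$ for all $i$. It has probability $1-o(1)$. On $\Omega$ we have $\|\gamma g_i\|_2\le\lambda^N\rho^M$. The entries of a row on its set $U_l$ are then at most $\lambda^{d_l}$ in modulus, and the others at most $\lambda^N$. Assign distance $N$ to the remaining positions among the first $N$ columns. Since $k_N\ge N$, we get $B\in\mathcal R$ on $\Omega$.

If a method achieves the stated error, we can fix its randomness so that, with probability at least $2/3-o(1)$, it succeeds and $\Omega$ holds. Let $\widehat x_i$ be $2/\tau$ times the first $N$ entries of its $i$th output row. On this event, for large $n$,

$$\Big(\sum_i\|\widehat x_i-x_i\|_2^2\Big)^{1/2}\le\frac{\sqrt{nw}}{30}+\frac{\sqrt n}{N^2}\le\frac{\sqrt{nw}}{20}.$$

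Call row $i$ *correct* if $\|\widehat x_i-x_i\|_2<\sqrt w/4$. The last display shows that at least $0.96n$ rows are correct. For large $n$, the expected fraction of correct rows thus exceeds $0.63$.

*The posterior.* Only the first $N$ entries of a query matter. By orthogonalizing, and adding queries if necessary, we may assume that the queries form a matrix $Y\in\mathbb R^{N\times s}$ with orthonormal columns. Given $(x_i)_i$ and the earlier answers, the components of the $g_i$ along a new query are independent standard Gaussians. The likelihood of all the answers is therefore proportional to

$$\prod_i\exp\big(-\|Y^T(a_i-x_i)\|_2^2/2\gamma^2\big).$$

Consequently, given the answers, row $i$ is correct with probability at most $Q_Y(a_i)$, where

$$Q_Y(a)=\sup_{v}\frac{\int_{\|x-v\|_2<\sqrt w/4}\exp(-\|Y^T(a-x)\|_2^2/2\gamma^2)\,d\mu(x)}{\int\exp(-\|Y^T(a-x)\|_2^2/2\gamma^2)\,d\mu(x)}.$$

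The supremum may be restricted to rational $v$, so $Q_Y$ is measurable.

*A bound for all $Y$ at once.* For fixed $Y$, the mean $\mathbb E\,Q_Y(a_1)$ is the supremum of the success probabilities of decoders given $Y^Tx_1+\gamma Y^Tg_1$. A decoder given $Y^Tx_1$ can add this noise itself, so Lemma 5 gives $\mathbb E\,Q_Y(a_1)\le1/2$. By Hoeffding's inequality, $n^{-1}\sum_iQ_Y(a_i)\le0.55$, except with probability at most $e^{-n/200}$.

The $N\times s$ matrices with orthonormal columns have a net of radius $\gamma^2/(100N^2)$ in the 2-norm with at most $(300N^2/\gamma^2)^{Ns}$ points. The logarithm of this number is $O(N^2s)=o(n)$. With probability $1-o(1)$, the bound $0.55$ therefore holds at every net point.

On $\Omega$, we have $\|a_i-x\|_2\le N$ for every staircase $x$. Replacing $Y$ by a nearest net point $Y'$ then changes each exponent in $Q_Y(a_i)$ by at most $\|Y-Y'\|_2N^2/\gamma^2\le0.01$. Hence, with probability $1-o(1)$,

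$$\sup_Y\frac1n\sum_iQ_Y(a_i)\le0.55\,e^{0.02}<0.57.$$

This includes the adaptively chosen $Y$. The expected fraction of correct rows is thus at most $0.57+o(1)$, a contradiction. ∎

The following simpler bound holds in the 2-norm, even when the pattern is known. It does not use (G).

**Proposition 9.** *Let $2s\le k\le n$, $1\le r\le n$ and $\alpha>0$. Consider the matrices supported on the leading $r\times k$ block, with entries of modulus at most $\alpha$. No method with $s\ge1$ products, adaptive or not, achieves 2-norm error $\alpha\sqrt{rk}/100$ on this class.*

*Proof.* Let each row of the block be $\alpha x^T$, with $x$ uniform on $[-1,1]^k$. Averaging rows as before, success yields $\widehat x$ with $\|\widehat x-x\|_2\le\sqrt k/100$.

Fix the randomness of the method, and first let $x$ be standard Gaussian instead. Given the answers, $x$ is a standard Gaussian on an affine subspace of dimension $f\ge k/2$. A ball has the largest Gaussian measure when it is centered at the mean, and $\mathbb P(\chi_f^2\le uf)\le(eu)^{f/2}$ for $0<u<1$. So $\|\widehat x-x\|_2\le\sqrt k/100$ has probability at most $(2e\cdot10^{-4})^{k/4}\le0.16^k$.

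The uniform density on $[-1,1]^k$ is at most $(\sqrt{2\pi e}/2)^k\le2.1^k$ times the Gaussian density. For uniform $x$, the success probability is therefore at most $0.34^k<2/3$. ∎

**Remark 10.**

1. Take $r=k=n$ and $d(i,j)=d+1$ everywhere. This shows that the factor $n$ in Theorem 3(a) cannot be reduced when $s\le n/2$.
2. Take $k=k_d$, $\alpha=\lambda^d$ and $r\in\{n,k_d\}$. If $2s\le k_d\le n$, no method achieves 2-norm error $\phi(k_d)\lambda^d/100$ on $\mathcal R$ or on $\mathcal S$.

## 4. Illustrations

We now evaluate the number of products needed for 2-norm error $\varepsilon=2^{-L}$. We take $C_B=1$ and let $L$ and $n$ exceed suitable constants. We assume that the expressions in the last column below are at most $n^{1/3}$. Implied constants depend on $\lambda$ and on the integers $D\ge1$ or $\Delta\ge2$.

| Growth | Class | Products needed by bound (2) | Optimal non-adaptive number |
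|---|---|---|---|
| $k_d=(2d+1)^D$ | $\mathcal R$ | $\Theta((L+\log n)^D\log n)$ | $\Theta((L+\log n)^D)$ |
| $k_d=(2d+1)^D$ | $\mathcal S$ | $\Theta((L+\log n)^D\log n)$ | $\Theta(L^D+L^{D-1}\log n)$ |
| $k_d=\Delta^{d+1}$, $\Delta\lambda<1$ | $\mathcal S$ | $n^{\Omega(1)}$ | $\Theta(\varepsilon^{-\alpha}\log n)$ |

Here $\alpha=\log\Delta/\log(1/(\Delta\lambda))$. ProMRAM attains every entry of the last column.

### 4.1 Lattice examples

Let $k_d=(2d+1)^D$. Since $k_{d+r}\le(2r+1)^Dk_d$, condition (G) holds with $\theta=\lambda^{-1/2}$.

For $\mathcal R$, apply Theorem 3 with $d=O(L+\log n)$ and $s=168k_d$. For the lower bound, apply Remark 10 with the largest $d$ such that $\sqrt n\,\lambda^d\ge100\varepsilon$. This $d$ has order $L+\log n$. The first row of the table therefore holds for adaptive methods too.

For $\mathcal S$, choose $d=O(L)$ with $k_d\lambda^d\le\varepsilon^3$, and take $s=\lceil Ck_d(1+\log n/L)\rceil$. Then $C\Psi(s/C)\le C2^L\varepsilon^3\le\varepsilon$.

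Conversely, suppose that $s\le\sqrt n/300$ products suffice. By Theorem 7, there is a $d$ with

$$k_d\le Cs,\qquad n^{k_d/(Cs)}\lambda^d\le C\varepsilon<1.$$

The second inequality gives $d\gtrsim L$ and $s\gtrsim k_d\log n/d$. Together with the first, it gives $s\gtrsim L^D+L^{D-1}\log n$.

The case $D=1$ includes matrices with exponential off-diagonal decay whose rows and columns have been permuted in an unknown way. With the ordering known, the banded algorithm of [17] uses $O(\log(1/\varepsilon))$ products. Without it, $O(\log(1/\varepsilon)+\log n)$ products suffice, so the extra cost is only additive.

### 4.2 Bounded-degree examples

Let $k_d=\Delta^{d+1}$ with $\Delta\lambda<1$, so that $k_d\lambda^d=k_d^{-1/\alpha}/\lambda$. For the upper bound, take $k_d\asymp\varepsilon^{-\alpha}$ and $s\asymp k_d\log n$ in Theorem 3(c).

For the lower bound, put $u=k_d\log n/s$. Then

$$n^{k_d/s}k_d^{-1/\alpha}=2^uu^{-1/\alpha}\Big(\frac{\log n}{s}\Big)^{1/\alpha},$$

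and $2^uu^{-1/\alpha}$ is bounded away from zero on $(0,\infty)$. Theorem 7 gives $s\gtrsim\varepsilon^{-\alpha}\log n$. The full factor $\log n$ of compressed sensing is thus necessary under exponential growth, although it is not under polynomial growth.

## 5. Discussion and extensions

We have shown that the decay hypothesis behind SpaMRAM allows both fewer products and a smaller error than (2). Under (G), the function $\Psi$ in (8) describes the optimal trade-off. It does so in the 2-norm for non-adaptive methods, and in the Frobenius norm on $\mathcal R$ for all methods that use products with $B$.

Three questions are left open. First, we have not determined the adaptive 2-norm complexity of $\mathcal S$. For lattices, Remark 10 gives the term $L^D$, which is sharp when $L\gtrsim\log n$, but the term $L^{D-1}\log n$ is proved necessary only for non-adaptive methods. Second, the lower bounds concern the full classes defined by the decay hypothesis. They leave room for gains from products with $B^T$, or from knowing that $d(i,j)$ is a graph distance. Third, a practical version of ProMRAM would need much smaller constants and an analysis of the errors made when $f(A)x$ is computed by a Krylov method.
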